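# CYCLIC GAMES OVER NON-COMMUTATIVE ORDERED GROUPS AND A POLYNOMIAL REDUCTION TO BINARY SEARCH

Claude

*Autonomous unpublished manuscript*

Cyclic games with payoffs in a totally ordered group are solved in polynomially many operations, provided that the short products of payoffs belong to a sorted, possibly exponential, list whose entries can be computed on demand. Polynomial-time algorithms follow for free groups with the Magnus order, and for Thompson's group $F$ and rational triangular matrices with their lexicographic orders.

## 1. Introduction.

Gurvich, Karzanov and Khachiyan /1/ solve a cyclic game by shifting vertex potentials until the edge payoffs themselves show who wins. Such shifts make sense in any ordered group, commutative or not. We show that the polynomial solvability of cyclic games, announced at the end of /1/ and proved only recently, does not require commutativity either. It is enough that binary search be possible in the group.

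Let $\Gamma$ be a group with a total order invariant under left and right multiplication. A *network* over $\Gamma$ consists of a digraph $(V,E)$, a partition of $V$ into White positions $A$ and Black positions $B$, and payoffs $c:E\to\Gamma$. There are $n\ge2$ vertices and no multiple edges, and every vertex has an outgoing edge. The payoff of a path is the product of its edge payoffs in the order of traversal. A cycle is *good* if its payoff is at least $1$, and *bad* otherwise. Conjugation preserves the order, so the starting vertex of the cycle does not matter.

A stationary strategy $s_A$ selects one outgoing edge at each White position. The selected edges and all edges leaving Black positions are *allowed* by $s_A$. The same terms apply to a Black strategy $s_B$.

We use the following theorem of Kozachinskiy /2, Theorem 2/, which rests on /3/ and extends the results of /1, 4/ for real payoffs. There are a partition $V=V^+\cup V^-$ and stationary strategies $s_A,s_B$ such that

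1) paths from $V^+$ allowed by $s_A$ stay in $V^+$ and contain only good cycles;

2) paths from $V^-$ allowed by $s_B$ stay in $V^-$ and contain only bad cycles.

The partition is unique, and such strategies are called *winning*.

A potential $\varepsilon:V\to\Gamma$ transforms the payoffs into
$$c'(vu)=\varepsilon(v)^{-1}c(vu)\,\varepsilon(u),$$
which preserves good and bad cycles. We write $\operatorname{ext}(c',v)$ for the maximum of $c'$ over the edges leaving $v$ if $v\in A$, and for the minimum if $v\in B$.

A *$b$-digit ruler* for the network is a non-decreasing map
$$\psi:\{1,\dots,2^b\}\to\Gamma$$
whose image contains every product of at most $2n$ payoffs and their inverses. Repetitions and irrelevant entries are permitted, and $\Gamma$ may be enlarged to accommodate them. For integer payoffs, an interval of integers is a ruler.

**Theorem 1.** There is a deterministic algorithm which, given a network over any ordered group and an oracle for a $b$-digit ruler, finds

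a) the sets $V^+,V^-$ and winning stationary strategies of both players;

b) a potential for which $\operatorname{ext}(c',v)\ge1$ on $V^+$, $\operatorname{ext}(c',v)\le1$ on $V^-$, and no edge attaining these extrema joins the two sets.

The number of group operations, comparisons, ruler evaluations and other bit operations is polynomial in $n$ and $b$. Every group element used is available as a product of $O(n\log n)$ payoffs, ruler values and their inverses.

**Theorem 2.** The objects a) and b) can be found in deterministic time polynomial in the input length, without any oracle, in each of the following cases.

1. The payoffs are explicitly written words in a free group on $x_1,\dots,x_k$ with the Magnus order. In this order, $x_i$ is replaced by $1+X_i$, monomials in the non-commuting $X_i$ are listed by length and then lexicographically, and two series are compared at their first differing coefficient.

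2. The payoffs belong to Thompson's group $F$, which consists of the increasing piecewise linear bijections of $[0,1]$ with dyadic breakpoints and slopes that are powers of $2$. They are given by the vertices of their graphs in binary, and compared on the first interval where their slopes differ.

3. The payoffs are rational upper triangular $d\times d$ matrices with positive diagonal. They are compared at the first differing entry, the main diagonal being read first, then the next diagonal, and so on.

Both $k$ and $d$ are part of the input.

For numerical payoffs, the exponential and pseudopolynomial algorithms (see /1, 5/) were followed in 2026 by a quasipolynomial algorithm /6/ and then by a polynomial one, both due to OpenAI. Accounts and refinements of the polynomial algorithm are given in /7–9/. We have not found a polynomial algorithm in the literature for any of the three cases of Theorem 2.

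Three remarks will place the results.

1. The recursion in Sect. 3, its weight update and the argument of Lemma 4 are OpenAI's. We adapt them from the presentation in /8, Sect. 3.3.1/. That algorithm chooses trial vectors by minimizing a convex function with the ellipsoid method, and counts its "experts" by using the additive structure of the integers. Neither device is available in a non-commutative group. We replace them by experts who guess three quotients independently, even inconsistently, and by a combinatorial algorithm that balances such experts. The rulers of Sect. 4 are the other new ingredient.

2. The signs of the cycles cannot in general be reproduced by commutative payoffs. Consider a ring of four binary choices whose cycles have payoffs $x_1^ix_2^jx_1^{-i'}x_2^{-j'}$, where $i,j,i',j'=\pm1$. When $i=i'$ and $j=j'$, the cycle is good in the Magnus order exactly if $ij=1$. The two good cycles of this kind together use the same edges as the two bad ones.

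3. A ruler with $b=O(n\log n)$ always exists, since the short products can be sorted. Efficient access to it is a real assumption, however. We do not obtain a polynomial algorithm for an arbitrary ordered group given only by its operations and comparisons.

## 2. An auxiliary algorithm.

An *agent* has a colour, White or Black, and two *slots*, located at vertices $u$ and $v$ that may coincide. The slots have *limits* $\alpha,\beta\in\Gamma$, and the agent also has a *quotient* $\kappa\in\Gamma$.

Given $y\in\Gamma^V$, a White agent acts as follows.

- Its first slot is open if $y_u<\alpha$ and closed if $y_u>\alpha$. The second slot is treated in the same way, using $y_v$ and $\beta$.
- If both slots are closed, it chooses nothing. If exactly one is open, it chooses that one.
- If both are open, it chooses the first when $y_u<\kappa y_v$ and the second when $y_u>\kappa y_v$.

Each equality may be resolved either way, and any resulting choice is *admissible*. A Black agent obeys the same rules with all inequalities reversed. The *excess* at a vertex is the number of White agents choosing a slot there minus the number of Black agents doing so.

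**Lemma 1.** For any $N\ge1$ agents, one can find $y$ and admissible choices with zero excess at every vertex, using a number of operations polynomial in $N$ and $n$. Each $y_v$ is a product of at most $n-1$ quotients or their inverses, followed by one limit.

*Proof.* The method is related to the Hungarian algorithm /10/. We maintain $y$, a status for each slot, and a choice for each agent, all consistent with the rules above. Coordinates of $y$ never decrease, and excesses stay non-negative.

Initially every $y_v$ equals the smallest limit, all White slots are open, and all Black slots are closed. A slot is *pending* while it retains its initial status. A pending slot at $u$ with limit $\alpha$ requires $y_u\le\alpha$. Once its status has changed it requires $y_u\ge\alpha$, which then holds permanently.

An agent with two open slots defines an *arc*. For White, the arc runs from the chosen slot to the other one. For Black, it runs in the opposite direction. In both cases, consistency of the choice is an inequality
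$$y_{\rm tail}\le\kappa' y_{\rm head},\qquad \kappa'\in\{\kappa,\kappa^{-1}\}.\tag{1}$$
If (1) is an equality, the agent may switch its choice. This moves one unit of excess from the tail to the head.

While some vertex $v_0$ has positive excess, perform the following iteration.

*Step 1.* Put $L=\{v_0\}$.

*Step 2.* Let $\delta$ be the least of

- the elements $y_u^{-1}\alpha$, for pending slots with limit $\alpha$ at vertices $u\in L$;
- the elements $y_u^{-1}\kappa'y_v$, for arcs from $u\in L$ to $v\notin L$.

Some White agent chooses a slot at $v_0$, so $\delta$ exists, and clearly $\delta\ge1$. Replace $y_u$ by $y_u\delta$ for all $u\in L$.

Since multiplication is on the right, inequalities and equalities (1) within $L$ are preserved. Arcs entering $L$ also remain consistent. The choice of $\delta$ protects all other conditions. If the minimum is attained by an arc, record that arc, add its head to $L$, and repeat Step 2. Otherwise a pending slot at some $u\in L$ has reached its limit.

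*Step 3.* The recorded arcs form a tree directed away from $v_0$, and (1) is an equality on each of them. Switch the agents along the path from $v_0$ to $u$. The excess at $u$ is now positive, and no excess is negative.

Change the status of the slot that reached its limit, and update the choice of its agent. A White agent can only withdraw from this slot, and a Black agent can only move to it. Thus the excess at $u$ falls by at most one, and no other excess falls.

An iteration contains at most $n$ shifts and removes one pending slot. There are therefore at most $2N$ iterations, after which all excesses vanish.

At the end of an iteration, $y_u$ equals a limit and the tree determines the other coordinates in $L$. This gives the stated form of $y$. During an iteration, the coordinates in $L$ are expressed in the same way through the old coordinate of the vertex last added, so no long products are needed. ∎

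## 3. The main algorithm and the proof of Theorem 1.

Let $\gamma$ be the largest of the payoffs and their inverses. If $\gamma=1$, every cycle is good and there is nothing to do. Assume that $\gamma>1$.

For $x\in\Gamma^V$, let $(Tx)_v$ be the maximum (for $v\in A$) or minimum (for $v\in B$) of $c(vu)x_u$ over the edges $vu$. Put $z_v(x)=1$ if $(T^nx)_v\ge x_v$, and $z_v(x)=-1$ otherwise.

**Lemma 2.** There is a vector $a\in\Gamma^V$ with the following properties.

a) $a_v\ge\gamma$ on $V^+$, and $a_v\le\gamma^{-1}$ on $V^-$.

b) The ruler contains every $a_v$, and every $a_ua_v^{-1}$ with $u,v$ in the same class.

c) For any $x$, if $v$ maximizes $x_v^{-1}a_v$ over $V^+$, then $z_v(x)=1$. If $v$ minimizes it over $V^-$, then $z_v(x)=-1$.

*Proof.* Fix winning strategies. For $v\in V^+$, let $a^0_v$ be the least payoff of a finite, possibly empty, path from $v$ allowed by $s_A$. For $v\in V^-$, take the greatest payoff of such a path allowed by $s_B$. Deleting cycles shows that these extrema are attained on simple paths. Put
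$$a_v=a^0_v\gamma^n\quad(v\in V^+),\qquad a_v=a^0_v\gamma^{-n}\quad(v\in V^-).$$
This gives a) and b).

Let $t=x_v^{-1}a_v$ be maximal over $V^+$, so that $x_u\ge a_ut^{-1}$ on $V^+$. Every allowed path $Q$ from $v$ to a vertex $u$ satisfies
$$c(Q)x_u\ge c(Q)a_ut^{-1}\ge a_vt^{-1}=x_v.$$
Hence $(T^nx)_v\ge x_v$. On $V^-$ the inequalities are reversed. The second one is then strict for a path of $n$ edges, because such a path contains a bad cycle. ∎

We shall find, without knowing $a$, a vector $x$ such that
$$x_v\ge a_v\quad(v\in V^+),\qquad x_v\le a_v\quad(v\in V^-).\tag{2}$$
Then $V^+=\{v:x_v>1\}$.

*Experts.* Let $D$ be the least odd integer with $(25/24)^{D/2}>n$. The algorithm is recursive. A call at depth $l\le D$ receives a *history* $y^0,\dots,y^{l-1}\in\Gamma^V$.

A *mark* is either the symbol $*$ or a pair $(j,s)$ with $0\le j<D$ and $s\in V$. The mark $*$ is always *active* and has reference element $p=1$. The mark $(j,s)$ is active at depths $l>j$, with reference element $p=y^j_s$.

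An *expert* consists of a *type* (a colour, two vertices $u,v$ and a mark) and three indices $i_1,i_2,i_3\in\{1,\dots,2^b\}$. When its mark is active, it behaves as an agent with slots at $u,v$ and
$$\alpha=\psi(i_1)p,\qquad\beta=\psi(i_2)p,\qquad\kappa=\psi(i_3).$$
There are $M=2n^2(nD+1)2^{3b}$ experts.

Given $y$ and signs $\varphi\in\{-1,1\}^V$, choosing a slot at a vertex $w$ earns $\varphi_w$ for a White expert and $-\varphi_w$ for a Black one. Choosing nothing earns $0$. The *gain* $g_e(y,\varphi)$ of an expert $e$ is the least amount earned by an admissible choice. An inactive expert has gain $0$.

*The recursion.* Put $\eta=1/18$, $\chi=2^{-14}$ and $r=2^{18}+1$. Choose an odd $r_0\ge r$ with
$$r_0>3072\ln(1+3M),\qquad r_0=O(b+\log n).$$
A call receives, besides its history, a positive weight $w_e$ for each expert. It returns a vector in $\Gamma^V$ and new weights. The root has depth $0$ and all weights equal to $1$.

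A call at depth $D$ returns the coordinatewise median of its history and leaves the weights unchanged. The root performs $r_0$ *probes*, and every other call of depth less than $D$ performs $r$. The total number of probes is thus
$$P=r_0(1+r+\dots+r^{D-1}),$$
which is polynomial in $n$ and $b$. A probe has three steps.

*Step 1.* Find $y$ such that
$$\sum_e w_eg_e(y,\varphi)\le\frac1P\sum_e w_e\qquad\text{for all }\varphi\in\{-1,1\}^V.\tag{3}$$

*Step 2.* Call a child with $y$ appended to the history and with weights $\chi w_e$. Let it return $x$ and $w'_e$.

*Step 3.* Put $\varphi_v=1$ if $x_v>y_v$, $\varphi_v=-1$ if $x_v<y_v$, and $\varphi_v=z_v(x)$ if $x_v=y_v$. Update the weights by
$$w_e:=(1-\chi)\bigl(1+\eta g_e(y,\varphi)\bigr)w_e+w'_e.\tag{4}$$

After its last probe, the call returns its current weights and the coordinatewise median of the vectors returned by its children.

**Lemma 3.** The recursion can be carried out within the bounds of Theorem 1.

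*Proof.* For each type, keep a partition of each of the three index ranges into intervals. Whenever a vector $y$ is chosen, refine the partitions of the active types according to the outcomes ($<$, $=$ or $>$) of comparing
$$\psi(i_1)\text{ with }y_up^{-1},\qquad \psi(i_2)\text{ with }y_vp^{-1},\qquad \psi(i_3)\text{ with }y_uy_v^{-1}.\tag{5}$$
Since $\psi$ is monotone, this adds at most two cuts to each range, and binary search finds them.

For a given type and given $\varphi$, the gain depends only on the outcomes (5). All weights are therefore constant on the *boxes* formed by triples of intervals. There are at most $(2P+1)^3$ boxes of each type. The weights are rational numbers of polynomial length.

For Step 1, put $J=13P$. In an interval of $m$ indices, select those in positions $\lceil jm/J\rceil$, $j=1,\dots,J$, counted with repetitions. For any initial segment, its share of the selected indices differs from its share of the interval by less than $1/J$. So the two distributions of the outcome of one comparison differ by at most $4/J$ in the $\ell_1$ norm. It follows that, for all $y$ and $\varphi$, the mean gain over a box differs by at most $12/J$ from the mean over its $J^3$ selected experts.

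Divide the weight of each active box equally among its selected experts. Let $S$ be their total number, and put $W=\sum_e w_e$. Round their weights down to multiples of $W/(JS)$, losing at most $W/J$ in all. Regard each unit $W/(JS)$ as one agent, and apply Lemma 1 to these at most $JS$ agents. If there are none, take $y_v=1$ for all $v$.

All excesses are zero, so the total gain of the agents is non-positive for every $\varphi$. The left side of (3) is therefore at most $13W/J=W/P$.

Finally, Lemma 1 and induction show that the coordinates of a vector chosen at depth $l$ are products of at most $n(l+1)$ ruler values and their inverses. Medians create no new elements, and evaluating $T^n$ adds $n$ factors. ∎

By (3), (4) and induction, a call whose subtree contains $q$ probes multiplies its total weight by at most $(1+1/P)^q$. In particular, the root returns total weight less than $3M$.

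**Lemma 4.** The vector returned by the root satisfies (2).

*Proof.* We prove the first half of (2), assuming $V^+\ne\varnothing$. The second half follows by reversing the order of $\Gamma$, negating $z$ and $\varphi$, and using Black experts.

Fix the entire run. For $v\in V^+$, define the *deficit* $d_v(y)=y_v^{-1}a_v$. The *threshold* of the mark $*$ is $1$, and that of an active mark $(j,s)$ with $s\in V^+$ is $d_s(y^j)$. A call *fails* for a mark if its returned vector has some deficit above the threshold. We must show that the root does not fail for $*$.

**1.** We assign to each call a probability distribution $\nu$ on $V^+$ and a set of *legal* marks. The root has the uniform distribution and the legal mark $*$.

Consider a probe with vector $y$, made at depth $l$. Arrange the vertices of $V^+$ in non-increasing order of $d_v(y)$, as consecutive subintervals of $[0,1)$ with lengths $\nu_v$. The child's distribution $\nu'$ is obtained by multiplying the mass in $[0,2/5)$ by $5/4$ and the remaining mass by $5/6$.

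Let $\pi$ be a legal mark of the parent, with threshold $t$. The probe is *light* for $\pi$ if $\nu\{v:d_v(y)>t\}\le2/5$. In that case we declare $\pi'=\pi$ legal for the child.

Otherwise the probe is *heavy*. We then declare legal every $\pi'=(l,s)$ such that the interval of $s$ meets $[1/3,2/5)$. Its threshold $t'$ satisfies
$$t'>t,\qquad \nu\{v:d_v(y)\ge t'\}\ge1/3.\tag{6}$$
In both cases $t'\ge t$, and every $v$ with $d_v(y)>t'$ has $\nu'_v=\frac54\nu_v$.

**2.** A call at depth $D$ does not fail for a legal mark. Otherwise some $v$ has deficit above the final threshold at more than half of the vectors in the history. Thresholds do not decrease along a legal sequence of marks, so the mass of $v$ was multiplied by $5/4$ at all these depths. Its final mass is then at least
$$n^{-1}(5/4)^{D/2}(5/6)^{D/2}>1,$$
which is impossible.

**3.** Suppose that a child does not fail for $\pi'$. Then
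$$d_v(y)\ge t'\quad\Longrightarrow\quad\varphi_v=1.\tag{7}$$
Indeed, $d_v(x)\le t'\le d_v(y)$ gives $x_v\ge y_v$. In the case of equality, $v$ has maximal deficit at $x$, and Lemma 2c) applies.

Put $a_\pi=1$ for $\pi=*$, and $a_\pi=a_s$ for $\pi=(j,s)$ with $s\in V^+$. For $u,v\in V^+$, Lemma 2b) lets us fix a White expert $e(u,v,\pi)$ with
$$\psi(i_1)=a_ua_\pi^{-1},\qquad\psi(i_2)=a_va_\pi^{-1},\qquad\psi(i_3)=a_ua_v^{-1}.$$
Because the order is invariant on both sides, its comparisons (5) are exactly those of $d_u(y)$ with $t$, of $d_v(y)$ with $t$, and of $d_u(y)$ with $d_v(y)$. Each admissible choice therefore attains the maximum of $d_u(y),d_v(y),t$, where $t$ corresponds to choosing nothing.

Draw $u,v$ independently from $\nu$, and let $g$ be the gain of $e(u,v,\pi)$. Assume again that the child does not fail for $\pi'$. In a light probe, (7) gives $g\ge0$. In a heavy probe, (6) and (7) give $g=1$ with probability at least $1-(2/3)^2=5/9$. Thus $\mathbb E g\ge1/9$, and
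$$\mathbb E\ln(1+\eta g)\ge\eta/9-\eta^2=1/324.\tag{8}$$

**4.** For a call, let $\mu_e$ be the ratio of the returned weight of $e$ to its input weight, and put
$$H_e=\ln(1+\chi\mu_e/2)\ge0.$$
Primes will refer to a child. By (4), one probe multiplies $w_e$ by
$$(1-\chi)(1+\eta g_e)+\chi\mu'_e\ \ge\ (1-\chi)(1+\eta g_e)(1+\chi\mu'_e/2).$$
Consequently
$$H_e\ge-\ln(2/\chi)+\sum_{\rm probes}\bigl[-2\chi+\ln(1+\eta g_e)+H'_e\bigr].\tag{9}$$

For a legal mark $\pi$ at depth $l$, define
$$\Phi(\pi)=\mathbb E\,H_{e(u,v,\pi)}+\sum_{j=l}^{D-1}2^{\,l-j}\,\mathbb E\,H_{e(u,v,(j,s))},\tag{10}$$
where $u,v,s$ are independent with distribution $\nu$. The coefficients in (10) sum to less than $3$. The experts under the summation sign are inactive at this depth.

For a given probe, let $\Psi$ be the expression (10) with $H'$ in place of $H$, keeping the parent's $\nu$, $l$ and $\pi$. We claim that one of the marks $\pi'$ obtained from $\pi$ in part 1 satisfies
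$$\Phi'(\pi')\le24\Psi.\tag{11}$$

Recall that $\nu'\le\frac54\nu$. For $j\ge l+1$, the $j$-th term of $\Phi'$ is at most $2(5/4)^3<24$ times that of $\Psi$. In a light probe, the first term of $\Phi'$ is at most $(5/4)^2$ times the first term of $\Psi$.

In a heavy probe, select $s$ by a uniformly random point of $[1/3,2/5)$. The probability of $s$ is at most $15\nu_s$. On average, the first term of $\Phi'$ is then at most $15(5/4)^2<24$ times the term $j=l$ of $\Psi$. All terms are non-negative, so (11) follows.

**5.** We show by induction from the leaves that a call which makes $m$ probes and fails for a legal $\pi$ has
$$\Phi(\pi)\ge m/1024.\tag{12}$$
For each probe choose $\pi'$ satisfying (11), and put
$$Z=\mathbb E\ln(1+\eta g_{e(u,v,\pi)})+\Psi.$$
If the child does not fail for $\pi'$, part 3 gives $Z\ge0$, and gives $Z\ge1/324$ when the probe is heavy. If the child fails, it is not a leaf, by part 2. Induction and (11) then give
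$$Z\ge-2\eta+\frac{r}{24\cdot1024}>\frac1{324}.$$

The failing call returns a median. Hence more than half of its children return a deficit above $t$. Each of these probes is heavy or has a failing child. Averaging (9) with the coefficients of (10), we obtain
$$\Phi(\pi)\ge\frac m{648}-6\chi m-3\ln(2/\chi)\ge\frac m{1024},$$
where the last inequality holds for $m\ge2^{18}$. This proves (12).

At the root, $\mu_e<3M$ for every $e$. Therefore
$$\Phi(*)\le3\ln(1+3M)<r_0/1024,$$
and the root does not fail. ∎

Lemmas 3 and 4 determine $V^+$ and $V^-$. To find $s_A$, take the White positions of $V^+$ in turn. At each, retain a single outgoing edge for which the set $V^+$ is unchanged. Such an edge exists because White has a winning stationary strategy in the current network. Black is treated in the same way. This requires at most $|E|$ further runs, all with the same ruler.

Given the strategies, the Bellman–Ford recurrence computes the vector $a$ of Lemma 2. Take $\varepsilon=a$. Allowed edges have $c'\ge1$ in $V^+$ and $c'\le1$ in $V^-$. By Lemma 2a), edges from $V^+$ to $V^-$ have $c'\le\gamma^{-1}$, and edges in the opposite direction have $c'\ge\gamma$. This proves Theorem 1. ∎

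## 4. Construction of rulers and the proof of Theorem 2.

*Triangular matrices.* Multiplying a difference of two matrices, on either side, by a triangular matrix with positive diagonal rescales its first non-zero diagonal by positive factors. The order is therefore invariant.

The entries of all products of at most $2n$ payoffs and inverses can be written over one denominator, with numerators and denominator of polynomial length. List in lexicographic order all triangular matrices with positive diagonal whose entries lie on this grid. This is a ruler. Products of polynomially many of its values and their inverses are computable in polynomial time, which proves case 3.

In the other two cases an element has exponentially many coordinates. We describe it instead by the few places where a prediction goes wrong.

Suppose that certain elements of $\Gamma$ are identified with functions $h:\{1,\dots,\Omega\}\to\mathbb Q$, and that their order is lexicographic. A *corrector* takes $h$, a place $\omega$ and an integer $\lambda$. It returns such a function that agrees with $h$ before $\omega$ and equals $\lambda$ at $\omega$.

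Fix a starting function $h_0$. For an integer-valued target $f$, repeatedly correct the first place where the current function differs from $f$, supplying $\lambda=f(\omega)$. Call $f$ *$(K,R)$-reachable* if this process arrives at $f$ within $K$ corrections, with $|f(\omega)-h(\omega)|\le R$ at each of them.

**Lemma 5.** There is a non-decreasing list containing all $(K,R)$-reachable functions, indexed by $O(K\log(2\Omega R))$ binary digits. Each entry is computed with at most $K$ corrections.

*Proof.* Build an ordered tree with root $(h_0,0)$. The children of a node $(h,\omega_0)$ are, from left to right:

- the corrections at $\omega=\omega_0+1,\dots,\Omega$, each with $\lambda=\lceil h(\omega)\rceil-R,\dots,\lceil h(\omega)\rceil-1$;
- a leaf carrying $h$;
- the corrections at $\omega=\Omega,\dots,\omega_0+1$, each with $\lambda=\lfloor h(\omega)\rfloor+1,\dots,\lfloor h(\omega)\rfloor+R$.

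A correction at $\omega$ with result $h'$ is the node $(h',\omega)$. Nodes at depth $K$ are leaves.

All descendants of $(h,\omega_0)$ agree with $h$ up to and including $\omega_0$. The leaves are therefore in increasing order, and they include every reachable function.

Read an index as $K$ digits in a base that is a power of two exceeding $2\Omega R$. Let the digits select successive children until a leaf is reached. If a digit is too large, return the rightmost leaf below the current node. This map is non-decreasing. ∎

Any node that is not on the way to a required target may be turned into a leaf without disturbing the order.

*Thompson's group.* Extend the maps by the identity to $[0,\infty)$. We work in the group of increasing piecewise linear bijections of this ray with finitely many dyadic breakpoints and slopes that are powers of $2$. Comparison at the first difference is invariant under composition on both sides.

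Under composition, the numbers of breakpoints, the absolute logarithms of slopes and the binary lengths grow at most additively. So there is a polynomially bounded $q$ such that every required product has at most $q$ breakpoints, all in $2^{-q}\mathbb Z\cap[0,1]$, and slopes between $2^{-q}$ and $2^q$.

Take as places the cells of this grid, followed by $[1,\infty)$. The value at a place is the binary logarithm of the slope. Start from the identity, and let the corrector assign $\lambda$ to the place $\omega$ and all later places. Every required product is then $(q+1,2q)$-reachable. Ruler values and their short products have polynomial descriptions, and case 2 follows.

*Free groups.* Let the payoffs have length at most $\ell$, and put $\Delta=4n\ell$. We work in the group of series in $X_1,\dots,X_k$ with rational coefficients and constant term $1$, truncated after degree $\Delta$. Multiplication by such a series preserves the lowest homogeneous part of a difference, so the order is invariant.

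A reduced word $x_{i_1}^{m_1}\cdots x_{i_j}^{m_j}$ with distinct neighbouring indices has coefficient $m_1\cdots m_j\ne0$ at $X_{i_1}\cdots X_{i_j}$ /11/. Truncation therefore preserves the comparison with $1$ of every product of at most $4n$ payoffs and inverses. This covers all simple cycles and all comparisons in Theorem 1b), since the potentials are products of fewer than $2n$ payoffs and inverses.

Series are stored as weighted automata. We use the following standard facts /12/.

- Sums, products, inverses, restrictions to regular languages and minimization are computable in polynomial time. The number of states grows additively under products and inversion.
- The minimal number of states for $h$ is the rank of its Hankel matrix $(h(pq))_{p,q}$. There is a minimal automaton, computable in polynomial time, whose entries are ratios of minors of this matrix.
- Spanning sets of rows or columns, indexed by words of a given length in a lexicographic interval, are computable in polynomial time by propagating bases one letter at a time. In particular, the first non-zero coefficient can be found.

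Thus the group operations in Theorem 1 take polynomial time. It remains to construct a ruler.

Let $f$ be the series of a word of length at most $2n\ell$. Its coefficients up to degree $\Delta$ are integers of absolute value at most $2^{2n\ell+\Delta}$. Before truncation its Hankel rank is at most $\rho=2n\ell+1$, because the series of the suffixes of the word span a space closed under taking left quotients by a letter.

The places are the monomials of degrees $1,\dots,\Delta$, and $h_0=1$. Our corrector follows the idea of learning an automaton from least counterexamples /13/.

Suppose that the place to be corrected is a monomial $\omega$ of degree $d$. Then $f$ is known up to and including $\omega$. For a word $p$ of length at most $d$, define the *row* $f_p(q)=f(pq)$, where $|q|=d-|p|$. The rows *earlier* than $f_p$ are the $f_{p'}$ with $p'<p$ and $|p'|=|p|$.

Write $\omega=pq$. Call the prefix $p$ *dependent at $\omega$* if some linear combination of the earlier rows agrees with $f_p$ at all $q'\le q$. This condition involves only known coefficients.

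The corrector finds the shortest dependent prefix $p(\omega)$ and such a combination, using rows whose restrictions to $q'\le q$ are linearly independent. It keeps all known coefficients, completes the row of $p(\omega)$ by this combination, and sets all later coefficients to zero. If no prefix is dependent, it sets everything after $\omega$ to zero. By the facts above, this takes polynomial time on any input automaton.

We now count the corrections in degree $d$. Call $p$ *new* if $f_p$ is not in the span of the earlier rows. There are at most $\rho$ new words of each length, and at most one of length $d$. A prefix that is not dependent at some $\omega$ is new. Hence $p(\omega)$ is undefined at most once. Otherwise it is empty or extends a new word by one letter, so it has at most $1+dk\rho$ possible values.

Fix one value $p$, and let $pq_1<\dots<pq_m$ be the corrections at which it occurs. These corrections are consecutive. Indeed, at any place between $pq_1$ and $pq_m$, the prefix $p$ is dependent because it is so at $pq_m$, and no shorter prefix is dependent because none is at $pq_1$.

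For $j\ge2$, the combinations chosen at $pq_{j-1}$ and $pq_j$ therefore both agree with $f_p$ before $q_j$, and they differ at $q_j$. Their difference has its first non-zero entry at $q_j$. These $m-1$ differences are linearly independent and lie in a space of dimension at most $\rho$. Thus $m\le\rho+1$, and the total number of corrections is at most
$$K=\Delta\bigl[1+(\rho+1)(1+\Delta k\rho)\bigr].$$

Finally, we bound the sizes. Each combination uses at most $\rho$ rows of $f$. By Cramer's rule, the coefficients of each intermediate series can be written over one denominator, with all integers of polynomial length. This gives a bound $R$ with $\log R$ polynomial.

For each degree and prefix length, all rows of an intermediate series, except possibly one, lie in the span of the corresponding rows of $f$. Its Hankel rank is therefore at most $(\Delta+1)^2(\rho+1)$. After minimization, its description is bounded by a fixed polynomial in $n,\ell,k$.

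In the tree of Lemma 5, minimize after every correction, and make a node a leaf if its description exceeds this bound. No required target is lost, and every ruler value is computed in polynomial time. This proves case 1 and completes the proof of Theorem 2. ∎

The degree of our polynomial is very large: the estimate above for the number of probes alone is $O(bn^{612})$. The results concern polynomial solvability and do not give a practical method. The main question left open is whether the ruler can be dispensed with, so that group operations and comparisons suffice in every ordered group.
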